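# Minimax rates for population-level summaries in repeated measures regression with a rough mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study repeated measures regression with a common $s$-Hölder mean function of a $d$-dimensional covariate. The covariates of a cluster have an unknown $\gamma$-Hölder joint density that is bounded away from zero, and the errors are independent of the covariates. When the error law is unknown, the within-cluster joint cumulant of order $r\ge2$ cannot be estimated faster than $n^{-1/2}+n^{-\{(r+1)s+2\gamma\}/(d+2s+2\gamma)}$. When the errors are exchangeable Gaussian and the parameter balls are large enough, we obtain a lower bound for every nonconstant smooth population-level summary. Its order is decided by two heat equations. The lower bounds hold for all $s,\gamma>0$. If $d\le4$ or $s\le1+\gamma$, they are attained up to constants. The least favourable priors couple the mean and the design density at about $\log n$ resolutions, with sparse-grid weights.

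## 1. Introduction

We ask how rough the mean in a repeated measures regression can be before population-level summaries stop being root-$n$ estimable, and what rate is possible beyond that point.

The question comes from Maity, Apanasovich and Carroll [6]. In their analysis of the Kenya hemoglobin study, family $i$ has $m=2$ children, each measured $R=4$ times, and

$$
(1.1)\qquad Y_{ijk}=X_{ijk}^{\mathrm T}\beta+\theta(Z_{ij})+\epsilon_{ijk}.
$$

The $mR$ errors of a family are centred Gaussian with variance $\sigma^2$ and common correlation $\rho$. For this and more general models, [6] shows that a kernel plug-in estimator of a smooth summary $E\{\mathcal F(\bullet)\}$ is root-$n$ consistent and asymptotically normal. The argument uses a bias of order $h^2$, and thus a twice differentiable $\theta$.

To isolate the effect of $\theta$, we omit the linear term and the missing responses allowed in [6]. Lower bounds for this submodel apply to any model that contains it. Averaging over $k$, we have $n$ independent copies of $(\widetilde Y,\widetilde Z)$, where

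$$
(1.2)\qquad Y_j=\theta(Z_j)+\epsilon_j,\qquad j=1,\dots,m.
$$

Here $m\ge2$ is fixed, $Z_j\in[0,1]^d$, and the centred error vector is independent of $\widetilde Z=(Z_1,\dots,Z_m)$. The case in [6] is $d=1$. Let $f$ be the density of $\widetilde Z$, and let $\|\cdot\|_s$ be the Hölder norm based on $\lceil s\rceil-1$ derivatives. For fixed $s,\gamma>0$ and $M>1$ we assume

$$
(1.3)\qquad \|\theta\|_s\le M,\qquad \|f\|_\gamma\le M,\qquad \inf f\ge1/M.
$$

The results involve the rates

$$
(1.4)\qquad a_n=n^{-4s/(d+4s)},\qquad b_{n,r}=n^{-\{(r+1)s+2\gamma\}/(d+2s+2\gamma)}.
$$

The lower bounds need no relation between $s$, $\gamma$ and $d$. The matching upper bounds need

$$
(1.5)\qquad d\le4\quad\text{or}\quad s\le1+\gamma.
$$

Under (1.5), and with the error law unknown, the joint cumulant of $\theta(Z_1),\dots,\theta(Z_r)$ has minimax rate $n^{-1/2}+b_{n,r}$. In the Gaussian model, under (1.5) and for large $M$, we find the minimax rate of every smooth summary in terms of $a_n$ and $b_{n,2}$.

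The rate $a_n$ is known from variance estimation without repeated measures. Robins et al. [9] attained it with close pairs when $s<1$. Shen et al. [11] proved it optimal for $d=1$, using designs that vanish on sets of positive measure. Aronow and Lopatto [1] proved it optimal for $s\le1$ and positive design densities, allowing the error law to vary with the covariate. They also showed that it is unattainable for $1<s<d/4$ if the density is merely bounded; see Dobriban et al. [2] for a two-scale estimator in that range. For longitudinal data, Fan and Wu [3] used differencing to protect covariance estimates from a rough mean.

We know of no earlier minimax rate in this model for the within-cluster covariance or higher joint cumulants below the root-$n$ threshold. Setting $r=1$ formally in (1.4) gives the lower bound of Robins et al. [10] for a mean with missing responses, with $\gamma$ the smoothness of the propensity. As in [10], we perturb two nuisance functions together. For $r\ge2$, however, each cluster links distant parts of the covariate space, and we need a different construction.

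Section 2 gives the estimators and the theorems. Section 3 returns to the hemoglobin design, and Section 4 lists what remains open. Proofs are in the Appendix.

## 2. Minimax rates

For a target $\kappa$ and a given model, write $\mathcal R_n(\kappa)=\inf_{\widehat\kappa}\sup E|\widehat\kappa-\kappa|$. All bounds are for sufficiently large $n$, and the constants $c,C>0$ do not depend on $n$.

### 2.1. Estimation of the error components

The joint cumulant of $W_1,\dots,W_r$ is

$$
(2.1)\qquad \operatorname{cum}(W_1,\dots,W_r)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{A\in\pi}E\prod_{j\in A}W_j,
$$

where $\pi$ runs over the partitions of $\{1,\dots,r\}$. Fix $2\le r\le m$ and assume $E|\epsilon_j|^{2r}\le M$ for all $j$. Put $\tau_r=\operatorname{cum}(\epsilon_1,\dots,\epsilon_r)$ and $v=\operatorname{var}(\epsilon_1)$.

Partition $[0,1]^d$ into cubes of side $h$. Let $K_h(z,z')$ be the kernel of the orthogonal projection in $L^2[0,1]^d$ onto piecewise polynomials of degree at most $\lceil2s+\gamma\rceil$. Given $k\ge n$, take one fine and $r-1$ coarse bandwidths,

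$$
h_1^{-1}=\lceil k^{1/d}\rceil,\qquad h_2^{-1}=\dots=h_r^{-1}=\lceil n^{1/d}\rceil .
$$

Split the clusters into blocks $0,\dots,r$ of size $\lfloor n/(r+1)\rfloor$. For $A\subset\{1,\dots,r\}$, let $U_A$ be the average, over all choices of a cluster $i_j$ from each block $j$, of

$$
(2.2)\qquad \prod_{j=1}^rK_{h_j}(Z_{i_0j},Z_{i_jj})\prod_{j\in A}(Y_{i_0j}-Y_{i_jj}).
$$

Define $\widehat\tau_r$ by substituting $U_A/U_\emptyset$ for the moments in (2.1). Define $\widehat v$ as the average of $K_{h_1}(Z_{i_01},Z_{i_11})(Y_{i_01}-Y_{i_11})^2/2$ divided by the average of $K_{h_1}(Z_{i_01},Z_{i_11})$. Before forming the ratios, truncate the numerators to $[-C,C]$ and the denominators to $[1/C,C]$, for a large constant $C$.

**Lemma 2.1.** *Assume (1.3), the moment bound above, and $s\le1+\gamma$. Then each of $\widehat\tau_r-\tau_r$ and $\widehat v-v$ is the sum of a nonrandom term and a term with second moment at most $Ck/n^2$. The nonrandom terms are bounded by $Cn^{-(r-1)s/d}k^{-(s+\gamma)/d}$ and $Ck^{-2s/d}$, respectively.*

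Taking $k=\max(n,n^2b_{n,r}^2)$ and $k=\max(n,n^2a_n^2)$, respectively, gives

$$
(2.3)\qquad E|\widehat\tau_r-\tau_r|\le C(n^{-1/2}+b_{n,r}),\qquad E|\widehat v-v|\le C(n^{-1/2}+a_n).
$$

### 2.2. Within-cluster cumulants

Let $\kappa_r=\operatorname{cum}\{\theta(Z_1),\dots,\theta(Z_r)\}$. This is a polynomial in population-level summaries. For example, $\kappa_2$ is the part of the covariance between siblings that is explained by their covariates.

**Theorem 2.1.** *Let $2\le r\le m$. Consider model (1.2)–(1.3) with an unknown centred error law satisfying $E|\epsilon_j|^{2r}\le M$ for all $j$. For all $s,\gamma>0$ and $d\ge1$,*

$$
\min\{\mathcal R_n(\kappa_r),\mathcal R_n(\tau_r)\}\ge c(n^{-1/2}+b_{n,r}).
$$

*Under (1.5), both risks are also at most $C(n^{-1/2}+b_{n,r})$, so that root-$n$ estimation is possible if and only if $rs+\gamma\ge d/2$.*

**Remark 2.1.** The idea of the lower bound is easiest to see for $r=2$. We tilt $f$ so that siblings tend to have similar values of $\theta$, which imitates correlated errors. A tilt at one resolution can be exposed by replacing one sibling with a nearby member of another cluster. We therefore tilt at many pairs of resolutions $(l_1,l_2)$, with alternating signs along a staircase. The signs sum to one, but they cancel in every row and every column except the finest. Detection then requires either one extremely close neighbour, or close neighbours of both siblings at once. For general $r$, the weights with this property are the coefficients of Smolyak's combination formula [12].

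### 2.3. General summaries in the Gaussian model

Return to (1.1) with $\beta=0$ and fixed $R\ge1$, with all $mR$ responses observed. The averaged errors in (1.2) have covariance

$$
\Sigma(\mathcal B)=vI_m+\tau(J_m-I_m),\qquad \tau=\rho\sigma^2,\qquad v=\tau+\sigma^2(1-\rho)/R,
$$

where $\mathcal B=(v,\tau)$ and $J_m$ is the matrix of ones. The model consists of all $(\theta,f,\mathcal B)$ for which (1.3) holds and the eigenvalues of $\Sigma(\mathcal B)$ lie in $[1/M,M]$. Write $\theta(\widetilde Z)=\{\theta(Z_1),\dots,\theta(Z_m)\}$. As in [6], the target is

$$
\kappa=E[\mathcal F\{\widetilde Z,\theta(\widetilde Z),\mathcal B\}].
$$

The function $\mathcal F(\widetilde z,t,\mathcal B)$ is defined for $\widetilde z\in[0,1]^{md}$, $t\in\mathbb R^m$ and positive definite $\Sigma(\mathcal B)$. We call it *smooth* if it and all its partial derivatives in $(t,\mathcal B)$ are jointly continuous. Define the heat operators

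$$
\mathcal H_v=\frac{\partial}{\partial v}-\frac12\sum_j\frac{\partial^2}{\partial t_j^2},\qquad
\mathcal H_\tau=\frac{\partial}{\partial\tau}-\sum_{j<j'}\frac{\partial^2}{\partial t_j\partial t_{j'}},
$$

and set

$$
\psi_n(\mathcal F)=
\begin{cases}
a_n\,1\{\mathcal H_v\mathcal F\not\equiv0\}+b_{n,2}\,1\{\mathcal H_\tau\mathcal F\not\equiv0\},&R=1,\\[2pt]
\min(a_n,b_{n,2})\,1\{(\mathcal H_v+\mathcal H_\tau)\mathcal F\not\equiv0\},&R\ge2.
\end{cases}
$$

**Theorem 2.2.** *Let $\mathcal F$ be smooth and nonconstant, and let $s,\gamma>0$. There is an $M_0$, depending on $\mathcal F$, $s$ and $\gamma$, such that for each $M\ge M_0$,*

$$
\mathcal R_n(\kappa)\ge c\{n^{-1/2}+\psi_n(\mathcal F)\}.
$$

*Under (1.5), $\mathcal R_n(\kappa)\le C\{n^{-1/2}+\psi_n(\mathcal F)\}$ for each $M>1$.*

**Remark 2.2.** By (1.4), $b_{n,2}$ is slower than $a_n$ exactly when $2\gamma<s(1-4s/d)$. Thus, for $R=1$ and under (1.5), a sufficiently rough design makes the covariance between siblings polynomially harder to estimate than the variance whenever $s<d/4$.

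## 3. Application to the hemoglobin design

The covariate in the hemoglobin study is scalar, so (1.5) holds for all $s$ and $\gamma$. The table gives the order of $\psi_n$ for several summaries. For large $M$, the minimax rate is $n^{-1/2}$ plus the entry.

| Summary | $R=1$ | $R\ge2$ |
|---|---|---|
| $\operatorname{pr}(Y_{ijk}>c)$ | $0$ | $0$ |
| $E\,\theta^2(Z_1)$, or $\sigma^2$ | $a_n$ | $\min(a_n,b_{n,2})$ |
| $E\,\theta(Z_1)\theta(Z_2)$, or $\rho\sigma^2$ | $b_{n,2}$ | $\min(a_n,b_{n,2})$ |
| $\rho$ | $\max(a_n,b_{n,2})$ | $\min(a_n,b_{n,2})$ |
| $E\{\theta(Z_1)-\theta(Z_2)\}^2$ | $\max(a_n,b_{n,2})$ | $0$ |

The first row is the survival function considered in [6], with $\mathcal F=\Phi\{(t_j-c)/\sigma\}$.

Theorem 2.2 shows how far the root-$n$ rate of [6] extends in this submodel. With one visit per child, every smooth summary is root-$n$ estimable for every $M$ if and only if $s\ge1/4$. With two or more visits, the condition becomes $2s+\gamma\ge1/2$. Visits beyond the second do not change the rates in the table.

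For example, take $s=1/8$ and $\gamma=1/64$. The rate for $\rho$ is $n^{-13/41}$ with one visit and $n^{-1/3}$ with four. If instead $\gamma=1/4$, the two rates are $n^{-1/3}$ and $n^{-1/2}$.

## 4. Discussion

Under (1.5), the upper and lower bounds agree without logarithmic factors. For $d\ge5$ and $s>1+\gamma$ we claim only the lower bounds. The results of [1] suggest that other exponents occur in part of that range.

Our estimators use $s$, $\gamma$ and $M$. We have not studied adaptation or efficiency constants. Nor have we proved upper bounds with an unknown linear term or with responses missing at random.

## Appendix A: Technical arguments

### A.1. Proof of Lemma 2.1

*Approximation.* Write $K$ for the projection with kernel $K_h$, and put $K^\perp=I-K$. The kernel is $O(h^{-d})$ and vanishes unless both arguments lie in the same cube. Let $f_j$ be the density of $Z_j$, and put

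$$
B_j=\theta Kf_j-K(\theta f_j)=K^\perp(\theta f_j)-\theta K^\perp f_j.
$$

We claim that, whenever $\|\varphi\|_\gamma\le M$,

$$
(\mathrm{A.1})\qquad \|B_j\|_\infty\le Ch^s,\qquad \Big|\int\varphi B_j\Big|\le Ch^{s+\gamma},
$$

$$
(\mathrm{A.2})\qquad \Big|\iint\{\theta(z)-\theta(z')\}^2K_h(z,z')f_j(z)f_j(z')\,dz\,dz'\Big|\le Ch^{2s}.
$$

Work on one cube. None of these quantities changes if we subtract from $\theta$ its value at the centre. We may thus assume $\theta=O(h^{s'})$, where $s'=\min(s,1)$. By hypothesis, $s'+\gamma\ge s$. With bars denoting Taylor polynomials at the centre,

$$
\theta\varphi-\bar\theta\bar\varphi=O(h^s+h^{s'+\gamma})=O(h^s),\qquad
\theta^2\varphi-\bar\theta^2\bar\varphi=O(h^{s+s'}).
$$

Hence $K^\perp\varphi=O(h^\gamma)$, $K^\perp(\theta\varphi)=O(h^s)$ and $K^\perp(\theta^2\varphi)=O(h^{s+s'})$. The same bounds hold with $f_j$ in place of $\varphi$. This gives the first part of (A.1). The second part follows from

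$$
\int\varphi B_j=\int K^\perp\varphi\,K^\perp(\theta f_j)-\int K^\perp(\theta\varphi)\,K^\perp f_j.
$$

The integral in (A.2) equals $2\int\{K^\perp(\theta f_j)\}^2-2\int K^\perp(\theta^2f_j)K^\perp f_j$. Summing over the cubes proves the claim.

*Variance.* Condition (2.2) on the clusters $i_j$, $j\in S$, where $\emptyset\ne S\subset\{0,\dots,r\}$. The densities are bounded and $\int|K_h(z,z')|dz'\le C$. The conditional expectation therefore has second moment at most $C\prod_{j\in S\setminus\{0\}}h_j^{-d}$ if $0\in S$, and at most $C$ otherwise. In the Hoeffding decomposition these terms are multiplied by $O(n^{-|S|})$. Hence $\operatorname{var}(U_A)\le Ck/n^2$, and the same holds for the averages defining $\widehat v$.

All the means are bounded. Since $Kf_j\to f_j\ge1/M$ uniformly, the means of the denominators are bounded away from zero. The truncated estimators are Lipschitz functions of the averages, so it remains to evaluate them at the means.

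*Bias.* For $\widehat v$, use (A.2). For $\widehat\tau_r$, the ratios $EU_A/EU_\emptyset$ are the mixed moments of $(Y_{i_0j}-Y_{i_jj})_{j\le r}$ under the signed weight $\prod_jK_{h_j}/EU_\emptyset$. This weight has total mass one and involves only covariates. Moments therefore factorize across the three vectors

$$
(\epsilon_{i_0j})_j,\qquad(-\epsilon_{i_jj})_j,\qquad\{\theta(Z_{i_0j})-\theta(Z_{i_jj})\}_j,
$$

and their joint cumulants add. The first has cumulant $\tau_r$. The second has independent coordinates and cumulant zero. The mixed moments of the third are

$$
(EU_\emptyset)^{-1}\int f(\widetilde z)\prod_{j\in A}B_j(z_j)\prod_{j\le r,\ j\notin A}Kf_j(z_j)\,d\widetilde z,
$$

with bandwidth $h_j$ in coordinate $j$. By (A.1) this is $O(\prod_{j\in A}h_j^s)$. If $1\in A$, integrating first in $z_1$ gives a further factor $h_1^\gamma$. Every term of (2.1) is thus $O(h_1^{s+\gamma}h_2^s\cdots h_r^s)$. $\square$

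### A.2. Two mixtures that cannot be distinguished

**Proposition A.1.** *Let $2\le r\le m$. Let $(\theta_*,f_*)$ satisfy (1.3) strictly, and let $\Sigma_*$ be positive definite. Let $\iota=(\iota_1,\iota_2)\in\{0,1\}^2$ be nonzero, with $\iota=(0,1)$ if $r\ge3$. Let $\delta_n$ be a negative power of $n$ such that $n\delta_n^2\to\infty$ and*

$$
\delta_n\le a_n\ \text{ if }\iota_1=1,\qquad \delta_n\le b_{n,r}\ \text{ if }\iota_2=1.
$$

*Then, with $\Delta$ a small constant multiple of $\delta_n$, there are two priors on pairs $(\theta,f)$ satisfying (1.3), and two centred error laws, indexed by $\pm$, with the following properties.*

1. *On both supports, $\|\theta-\theta_*\|_\infty+\|f-f_*\|_\infty\le n^{-c}$.*
2. *If $r=2$, the error laws are $\mathrm{Normal}\{0,\Sigma_*\mp\Delta\Sigma(\iota)\}$. If $r\ge3$, they have $\tau_r=\mp\Delta$, and their moments converge to those of $\mathrm{Normal}(0,\Sigma_*)$.*
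3. *The two mixture laws of $n$ clusters from (1.2) are within total variation distance $1/2$.*

The proof borrows Gaussian moment matching from [11]. The squared partition of unity, the reweighting of the prior, and the factorization over components of the design also appear in [1].

*Proof.* Choose $c_1>0$ so that $\varepsilon=n^{-c_1}$ satisfies

$$
\varepsilon^2\ge\max(n^{-s/d},n^{-\gamma/d},\delta_n^{1/r}).
$$

Fix an integer $q\ge\max(r,4/c_1)$, so that $\varepsilon^q\le n^{-4}$. Put $C_0=40\cdot4^dm^2M$. A small constant $\eta\in(0,1)$ is chosen last, and the constants $C$ do not depend on it. For $0\le l\le L$, define

$$
\Delta=\eta^{r+1}\delta_n,\qquad L=\lceil\log_2(n\delta_n^2)\rceil,\qquad k_l=C_0n2^l,\qquad
\alpha_l=\frac{\eta\,k_l^{-s/d}}{\{1+\min(l,L-l)\}^2}.
$$

Since $k_L\asymp n^2\delta_n^2$, the conditions on $\delta_n$ give

$$
(\mathrm{A.3})\qquad \iota_1\delta_n\le Ck_L^{-2s/d},\qquad \iota_2\delta_n\le Cn^{-(r-1)s/d}k_L^{-(s+\gamma)/d}.
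$$

**Step 1: the weights.** Call a vector $\mathbf l$ of at most $r$ nonnegative integers *admissible* if

$$
2s|\mathbf l|_1+\gamma|\mathbf l|_\infty\le(2s+\gamma)L.
$$

With $\mathbf e$ running over the zero-one vectors of the same length, define

$$
\mu(\mathbf l)=\sum_{\mathbf e}(-1)^{|\mathbf e|_1}1\{\mathbf l+\mathbf e\text{ is admissible}\}.
$$

This function is symmetric, bounded and integer valued. Summation over one coordinate telescopes:

$$
(\mathrm{A.4})\qquad \sum_{l\ge0}\mu(\mathbf l,l)=\mu(\mathbf l),\qquad \mu(\emptyset)=1.
$$

For vectors of length one, $\mu(l)=1\{l=L\}$.

Suppose that $\mathbf l$ is nonempty and $\mu(\mathbf l)\ne0$. Then $\mathbf l$ is admissible and $\mathbf l+\mathbf 1$ is not. Hence $g=L-|\mathbf l|_\infty\ge0$ and

$$
L+\gamma g/(2s)-C\le|\mathbf l|_1\le L+\gamma g/(2s).
$$

One coordinate equals $L-g$, so the others are at most $Cg$. There are therefore at most $C(1+g)^{r-1}$ such vectors for each $g$, and

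$$
(\mathrm{A.5})\qquad \sum_{\mathbf l\ne\emptyset}|\mu(\mathbf l)|\,2^{-|\mathbf l|_1/2}\le C2^{-L/2}.
$$

For $\mathbf l\in\{0,\dots,L\}^r$, put $\lambda_{\mathbf l}=\iota_2\Delta\mu(\mathbf l)/\prod_j\alpha_{l_j}$. When this is nonzero, $s|\mathbf l|_1+\gamma|\mathbf l|_\infty\le(s+\gamma)L-\gamma g/2$, and $\min(l_j,L-l_j)\le Cg$ for every $j$. By (A.3),

$$
(\mathrm{A.6})\qquad \sum_{\mathbf l}|\lambda_{\mathbf l}|\,k_{|\mathbf l|_\infty}^{\gamma/d}\le C\eta\sum_{g\ge0}(1+g)^{3r}2^{-\gamma g/(2d)}\le C\eta.
$$

In particular, $\sum|\lambda_{\mathbf l}|\le C\varepsilon^2$. Also $\sum\alpha_l\le C\varepsilon^2$.

**Step 2: the priors.** The standard Gaussian moment vector, up to any fixed order, is interior to the convex set of moment vectors of finitely supported laws. Otherwise a separating hyperplane would give a nonzero, nonnegative polynomial with Gaussian mean zero.

We can therefore take i.i.d. finitely valued variables $\xi_{la}$ whose first $(r+1)q$ moments are standard normal. Choose a smooth $\chi$ supported in $(-1,1)^d$ with $\sum_{a\in\mathbb Z^d}\chi^2(z-a)=1$, and put

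$$
u_l(z)=\sum_a\xi_{la}\,\chi(k_l^{1/d}z-a).
$$

The covariance $\varrho_l(z,z')$ of this field equals one on the diagonal. Let $u'$ be an independent copy of $u_L$, and count its coefficients among the $\xi$'s. Set

$$
\theta_\pm=\theta_*+\sum_{l=0}^L\alpha_lu_l+\{\iota_1(\Delta\pm\Delta)\}^{1/2}u'.
$$

Next define a polynomial in variables $x_{jl}$ by

$$
V(x)=\sum_{A\subset\{1,\dots,m\},\,|A|=r}\ \sum_{\mathbf l=(l_j)_{j\in A}}\lambda_{\mathbf l}\prod_{j\in A}x_{jl_j}.
$$

Let ${:}V^p{:}$ be obtained from $V^p$ by replacing each power $x_{jl}^b$ with the monic Hermite polynomial of degree $b$. Put

$$
(\mathrm{A.7})\qquad w_\pm(\widetilde z)=\sum_{p=0}^q\frac{(\pm1)^p}{p!}\,{:}V^p{:}\,\Big|_{x_{jl}=u_l(z_j)},\qquad f_\pm=\frac{f_*w_\pm}{\int f_*w_\pm}.
$$

A fixed polynomial in boundedly many fields of level at most $l$ has $\gamma$-Hölder norm at most $Ck_l^{\gamma/d}$. So (A.6) gives $\|w_\pm-1\|_\gamma\le C\eta$ and $\|w_\pm-1\|_\infty\le C\varepsilon^2$. Similarly, using (A.3), $\|\theta_\pm-\theta_*\|_s\le C\eta$ and $\|\theta_\pm-\theta_*\|_\infty\le C\varepsilon^2$. For small $\eta$, every realization satisfies (1.3) and property 1.

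The errors are independent sums $e+\zeta_\pm$, where $e\sim\mathrm{Normal}(0,\Sigma_e)$.

- If $r=2$, take $\Sigma_e=\Sigma_*-m\Delta I_m$ and $\zeta_\pm\sim\mathrm{Normal}\{0,m\Delta I_m\mp\Delta\Sigma(\iota)\}$.
- If $r\ge3$, take $\Sigma_e=\Sigma_*$. By the interior-point property, for some $c_0>0$ there are finitely valued vectors whose cumulant generating functions agree up to degree $q$ with $|\omega|^2/2\mp c_0\sum_{|A|=r}\prod_{j\in A}\omega_j$. Multiply them by $(\Delta/c_0)^{1/r}$ to obtain $\zeta_\pm$.

Property 2 holds. In both cases, the cumulant generating functions $\mathcal K_\pm$ of $\zeta_\pm$, truncated at degree $q$, satisfy

$$
(\mathrm{A.8})\qquad \mathcal K_+(\omega)-\mathcal K_-(\omega)=-\iota_1\Delta\sum_j\omega_j^2-2\iota_2\Delta\sum_{|A|=r}\prod_{j\in A}\omega_j.
$$

To define the priors, reweight the product law of the $\xi$'s in proportion to $(\int f_*w_\pm)^n$. Let $\mathbb E$ denote expectation over the *unweighted* $\xi$'s and over independent copies $\zeta_i$ of $\zeta_\pm$. With $\phi_e$ the density of $e$, the mixture density of the sample is proportional to

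$$
(\mathrm{A.9})\qquad \prod_{i=1}^nf_*(\widetilde z_i)\cdot\mathbb E\prod_{i=1}^nw_\pm(\widetilde z_i)\,\phi_e\{\widetilde y_i-\theta_\pm(\widetilde z_i)-\zeta_i\}.
$$

**Step 3: the design.** Call the pairs $(i,j)$ *points*. Two distinct points are *$l$-neighbours* if their covariates are at sup-distance less than $2k_l^{-1/d}$. A *site* is a connected component of points under the $0$-neighbour relation. Different sites involve disjoint sets of $\xi$'s.

Form a bipartite multigraph $\mathbb G$ with one edge for each point, joining its cluster to its site. Let $\mathcal E$ be the event that $\mathbb G$ is a forest, without double edges, and that each component has at most $\log n$ clusters. We claim that $\operatorname{pr}(\mathcal E^c)\le1/20$ under any i.i.d. design with density at most $M$. The same bound then holds under both mixtures.

Suppose that $\mathbb G$ has a cycle through cluster $i_1$. Then two distinct points of $i_1$ are joined by a walk whose steps go between $0$-neighbours or within clusters other than $i_1$. Take a shortest such walk. It has no interior point in $i_1$, and each other cluster on it is met in one point or in two consecutive points. It thus gives $b\ge1$ distinct clusters and $b$ neighbour constraints, and these constraints form an acyclic graph on the points. There are at most $(nm^2)^b$ choices, each of probability at most $(4^dM/k_0)^b$. A cycle therefore has probability at most $\sum_{b\ge1}40^{-b}=1/39$.

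Given one cluster, a second contains a $0$-neighbour of one of its points with probability at most $1/(40n)$. With $b=\lceil\log n\rceil$, counting spanning trees bounds the probability of an oversized component by $\binom nb b^{b-2}(40n)^{-(b-1)}\to0$. This proves the claim.

A *type* is a vector $\mathbf l=(l_j)_{j\in S}$ with $S\subset\{1,\dots,m\}$, $1\le|S|\le r$ and $\mu(\mathbf l)\ne0$. A *star* of this type is a cluster $i$ together with one $l_j$-neighbour of $(i,j)$ for each $j\in S$. Let $N_{\mathbf l}$ be the number of these stars. On $\mathcal E$, a star involves $|S|+1$ distinct clusters. Under the design $f_*$ we thus have $E_*(N_{\mathbf l}1_{\mathcal E})\le Cn2^{-|\mathbf l|_1}$. By (A.5),

$$
(\mathrm{A.10})\qquad \sum_{\mathbf l}\{E_*(N_{\mathbf l}\mid\mathcal E)\}^{1/2}\le C(n2^{-L})^{1/2}\le C/\delta_n.
$$

**Step 4: reduction to moments.** Fix a design in $\mathcal E$. The bounds in Steps 4–6 are uniform over such designs. Subtract $\theta_*$ from the responses. The expectation in (A.9) factorizes over the components of $\mathbb G$. The factor of one component is

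$$
p_\pm(y)=\mathbb E\{W_\pm\,\phi(y-T_\pm)\}.
$$

Here $\phi$ is a product of copies of $\phi_e$, and $W_\pm=\prod_iw_\pm(\widetilde z_i)=1+o(1)$. The vector $T_\pm$ has at most $m\log n$ coordinates $(\theta_\pm-\theta_*)(z_{ij})+\zeta_{ij}$. Each coordinate is a term bounded by $C\varepsilon^2$ plus, if $r=2$, a Gaussian term with standard deviation at most $C\varepsilon^2$.

For a polynomial or power series $P$ in variables $\omega_{ij}$, let $|P|_1$ and $|P|_2$ be the $\ell^1$ and $\ell^2$ norms of its coefficients. Then $|PQ|_b\le|P|_1|Q|_b$ for $b=1,2$. Put

$$
\mathcal M_\pm(\omega)=\sum_{b=0}^q\mathbb E\{W_\pm(\omega^{\mathrm T}T_\pm)^b\}/b!.
$$

The terms $(-T^{\mathrm T}\partial)^b\phi/(b!\,\phi)$ in the expansion of $\phi(\cdot-T)/\phi$ are orthogonal in $L^2(\phi)$, with squared norms at most $(C|T|^2)^b/b!$. Hence

$$
\big\|\{p_\pm-\mathcal M_\pm(-\partial)\phi\}/\phi\big\|_{L^2(\phi)}\le C\,\mathbb E\big(|T_\pm|^{q+1}e^{C|T_\pm|^2}\big)=O(n^{-4}).
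$$

Hermite orthogonality also gives $\|P(-\partial)\phi/\phi\|_{L^2(\phi)}\le C|P|_2$ when $\deg P\le q$. This constant depends only on $q$ and $\|\Sigma_e^{-1}\|$, and not on the number of variables.

On $\{|y|_\infty\le\log n\}$ we have $p_\pm\ge\phi/2$. The complement has $p_\pm$-mass $O(n^{-4})$. Consequently

$$
(\mathrm{A.11})\qquad \int(\sqrt{p_+}-\sqrt{p_-})^2\le C|\mathcal M_+-\mathcal M_-|_2^2+O(n^{-4}).
$$

**Step 5: expansion in diagrams.** Expand $W_\pm$, and discard the terms in which the powers $p$ from (A.7) add up to more than $q$. These terms total at most $\sum_{p>q}(C\varepsilon^2\log n)^p$, so they change $\mathcal M_\pm$ by $O(n^{-4})$ in $|\cdot|_1$. What remains has degree at most $(r+1)q$ in the $\xi$'s. It can therefore be computed as if the $\xi$'s were standard normal.

In that computation, the variables $u_l(z_{ij})$ of one cluster are independent standard normal, because its points lie in different sites. The Hermite products in (A.7) are then Wick products.

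We use the diagram formula [4, Theorem 3.12]. It says that the expectation of a product of Wick products of centred jointly Gaussian variables is a sum over complete pairings with no pair inside one Wick product, each pairing contributing the product of its covariances. If $\Xi$ is a further such variable, then $e^\Xi=e^{\operatorname{var}(\Xi)/2}\sum_b{:}\Xi^b{:}/b!$. Inserting $e^\Xi$ therefore multiplies the sum by $e^{\operatorname{var}(\Xi)/2}$ and permits unpaired variables, each of which contributes its covariance with $\Xi$.

Take $\Xi_\pm=\sum_{i,j}\omega_{ij}(\theta_\pm-\theta_*)(z_{ij})$. Then

$$
\operatorname{cov}\{u_l(z_{ij}),\Xi_\pm\}=\alpha_l(\omega_{ij}+\nu_{ijl}),\qquad
\nu_{ijl}=\sum_{(i',j')\ne(i,j)}\varrho_l(z_{ij},z_{i'j'})\,\omega_{i'j'}.
$$

Only $l$-neighbours of $(i,j)$ contribute to $\nu_{ijl}$.

Accordingly, a *diagram* of order $p$ has $p$ labelled nodes. Each node has a cluster $i$ in the component, an $r$-set $A$, and levels $(l_j)_{j\in A}$. It has one *leg* of level $l_j$ at each point $(i,j)$, $j\in A$. Some legs are paired, and paired legs must have equal levels and lie in different clusters. The value of the diagram is the product of

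- $\lambda_{\mathbf l}$ for each node;
- $\varrho_l(z_{ij},z_{i'j'})$ for each pair;
- $\alpha_l(\omega_{ij}+\nu_{ijl})$ for each unpaired leg.

Let $p!D_p$ be the sum of the values of all diagrams of order $p$. Let $p!D_p^\circ$ be the sum over those whose nodes are connected by the pairs. The retained part of $W_\pm$, multiplied by $e^{\Xi_\pm}$, has Gaussian expectation $e^{\operatorname{var}(\Xi_\pm)/2}\sum_{p\le q}(\pm1)^pD_p$.

Values multiply over connected pieces, so $\sum_{p\ge0}t^pD_p=\exp(\sum_{p\ge1}t^pD_p^\circ)$ as formal series. For $p\le q$ we have $|D_p^\circ|_1\le(C\varepsilon^2\log n)^p\le\varepsilon^p$. At $t=\pm1$, the terms of $\exp(\sum_{p\le q}t^pD_p^\circ)$ of order above $q$ in $t$ therefore total $O(\varepsilon^{q+1})$. It follows that, up to $O(n^{-4})$ in $|\cdot|_1$, the polynomial $\mathcal M_\pm$ is the degree-$q$ truncation of $\exp\Psi_\pm$, where

$$
\Psi_\pm=\tfrac12\operatorname{var}(\Xi_\pm)+\sum_i\mathcal K_\pm(\omega_{i1},\dots,\omega_{im})+\sum_{p=1}^q(\pm1)^pD_p^\circ.
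$$

Since $|\Psi_\pm|_1\le C\varepsilon$,

$$
(\mathrm{A.12})\qquad |\mathcal M_+-\mathcal M_-|_2\le2|\Psi_+-\Psi_-|_2+O(n^{-4}).
$$

**Step 6: cancellation.** For $S_0\subset A$ and fixed $\mathbf l_{S_0}$, expanding the product and applying (A.4) gives

$$
(\mathrm{A.13})\qquad
\sum_{\mathbf l_{A\setminus S_0}}\mu(\mathbf l_A)\prod_{j\in A\setminus S_0}(\omega_{ij}+\nu_{ijl_j})
=\sum_{S_0\subset S\subset A}\ \sum_{\mathbf l_{S\setminus S_0}}\mu(\mathbf l_S)\prod_{j\in S\setminus S_0}\nu_{ijl_j}\prod_{j\in A\setminus S}\omega_{ij}.
$$

Apply this to $D_1^\circ$ with $S_0=\emptyset$. The term $S=\emptyset$ cancels the second term of (A.8). The diagonal contribution of $u'$ to $\operatorname{var}(\Xi_+)/2$ cancels the first. We are left with

$$
(\mathrm{A.14})\qquad
\begin{aligned}
\Psi_+-\Psi_-={}&\iota_1\Delta\sum_{i,j}\omega_{ij}\nu_{ijL}
+2\iota_2\Delta\sum_{i,A}\ \sum_{\emptyset\ne S\subset A}\ \sum_{\mathbf l_S}\mu(\mathbf l_S)\prod_{j\in S}\nu_{ijl_j}\prod_{j\in A\setminus S}\omega_{ij}\\
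&+2\sum_{3\le p\le q,\ p\text{ odd}}D_p^\circ.
\end{aligned}
$$

We need three facts about connected diagrams of order $2\le p\le q$. All their values vanish if $\iota_2=0$, so suppose that $\iota_2=1$.

*(a) If the component has no star, then $D_p^\circ=0$.* Let $S_0\ne\emptyset$ index the paired legs of the first node. Fix everything except the levels of that node's unpaired legs, and sum over those levels. Their factors $\alpha_l$ cancel against $\lambda_{\mathbf l}$, leaving a multiple of (A.13). A nonzero term requires $\mu(\mathbf l_S)\ne0$ and an $l_j$-neighbour of $(i,j)$ for every $j\in S$. For $j\in S_0$, this neighbour is supplied by the pair. These requirements define a star.

*(b) A connected diagram with nonzero value has two nodes with exactly one paired leg each.* The points carrying paired legs are the edges of a connected subgraph of $\mathbb G$, hence of a tree. Every site in this tree has degree at least two, so two of its clusters are leaves. A node in a leaf cluster has at most one paired leg, and it has at least one by connectedness.

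*(c) For odd $p\ge3$, $|D_p^\circ|_1\le\Delta\varepsilon$.* There are at most $(\log n)^C$ diagrams, and $|\omega_{ij}+\nu_{ijl}|_1\le m\log n$. It suffices to bound each value by $(\log n)^C\Delta\varepsilon^2$.

Suppose first that $r\ge3$. Each of the two nodes in (b), together with its unpaired legs, contributes at most $(\log n)^C\Delta/\min_l\alpha_l$. All other factors have norm at most one. The value is thus at most $(\log n)^C\Delta\,\delta_nk_L^{2s/d}$. Since $k_L\le Cn^2\le Cn^{r-1}$, (A.3) gives $\delta_nk_L^{2s/d}\le Cn^{-\gamma/d}\le C\varepsilon^2$.

If $r=2$, then by (b) the diagram is a path. Let $l_0,\dots,l_p$ be its successive levels, and put $\bar\lambda_b=\Delta/(\alpha_{l_{b-1}}\alpha_{l_b})$. Because $\mu$ is integer valued, $\bar\lambda_b\le|\lambda_{(l_{b-1},l_b)}|\le C\varepsilon^2$. Up to a factor $(\log n)^C$, the value is at most

$$
\alpha_{l_0}\alpha_{l_p}\prod_{b=1}^p\bar\lambda_b=\Delta\prod_{b\text{ even}}\bar\lambda_b^{\,2}\le C\Delta\varepsilon^4,
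$$

where the equality holds because $p$ is odd. This proves (c).

Now consider the first line of (A.14). For fixed $A$ and a fixed type, the second sum has one monomial per star, with coefficient at most $C\Delta$. Distinct stars give distinct monomials. Indeed, the variables of a monomial lie in $r\ge2$ different sites adjacent to the centre $i$. In a forest this determines $i$, and then the chosen neighbours. In the first sum, each monomial arises from two stars with $|S|=1$ and level $L$.

Different components use disjoint variables. The triangle inequality, with (a) and (c) for the last line of (A.14), therefore gives

$$
(\mathrm{A.15})\qquad \Big(\sum_{\text{components}}|\Psi_+-\Psi_-|_2^2\Big)^{1/2}\le C\Delta\sum_{\mathbf l}N_{\mathbf l}^{1/2}.
$$

**Step 7: conclusion.** Every connected diagram with nonzero value has an unpaired leg; for $p\ge2$ this follows from (b). Hence $\Psi_\pm(0)=0$ and $\int p_\pm=\mathcal M_\pm(0)=1+O(n^{-4})$.

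By (A.9), each mixture conditioned on $\mathcal E$ is then within total variation $O(n^{-3})$ of the following law. Draw the design from $f_*^{\otimes n}$ conditioned on $\mathcal E$. Then draw the responses of the components independently from the normalized $p_\pm$.

Squared Hellinger distance is subadditive over products. By (A.11), (A.12), (A.15), Minkowski's inequality and (A.10), the squared Hellinger distance between these two laws is at most $C\Delta^2/\delta_n^2+O(n^{-3})$. The total variation distance between the mixtures is therefore at most $1/10+C\eta^{r+1}+o(1)$. This is below $1/2$ for small $\eta$. $\square$

### A.3. Proof of Theorem 2.1

By independence, $\operatorname{cum}(Y_1,\dots,Y_r)=\kappa_r+\tau_r$. Truncated sample moments estimate the left side with risk $O(n^{-1/2})$. Hence

$$
(\mathrm{A.16})\qquad |\mathcal R_n(\kappa_r)-\mathcal R_n(\tau_r)|\le Cn^{-1/2}.
$$

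If $s\le1+\gamma$, the upper bounds follow from (2.3). If $s>1+\gamma$ and $d\le4$, apply (2.3) with smoothness $1$ in place of $s$. Both rates in (1.4) are then at most $n^{-1/2}$.

The lower bound $cn^{-1/2}$ follows from two-point tests in regular one-parameter families.

- For $\tau_r$, take $\theta=0$ and $f=1$. Give $e\in\{-1,1\}^m$ the error probability $2^{-m}(1+t\prod_{j\le r}e_j)$, with $t$ near zero. Then $\tau_r=t$.
- For $\kappa_r$, take small Gaussian errors and a small, smooth $\varphi\ne0$ with $\int\varphi=0$. Put $f=1+\prod_{j\le r}\varphi(z_j)$ and $\theta=t\varphi$, with $t$ near one. Then $\kappa_r=t^r(\int\varphi^2)^r$.

It remains to treat the case $nb_{n,r}^2\to\infty$. Apply Proposition A.1 with $\theta_*=0$, $f_*=1$, $\Sigma_*$ a small multiple of $I_m$, $\iota=(0,1)$ and $\delta_n=b_{n,r}$. The two values of $\tau_r$ are $\mp\Delta$, and the error probabilities of any test between the mixtures sum to at least $1/2$. Hence $\mathcal R_n(\tau_r)\ge\Delta/4$, and (A.16) transfers the bound to $\kappa_r$. $\square$

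### A.4. Proof of Theorem 2.2

We expand $\mathcal F$ about a pilot function and estimate the resulting polynomial without bias. This is a classical device; see Nemirovski [8]. The link between unbiased Gaussian estimation and the heat equation goes back to Kolmogorov [5]. For efficient plug-in estimation of summaries without repeated measures, see [7].

*An expansion.* Fix an integer $p\ge2$ and a function $\vartheta$ bounded by $M$. Let $P(\widetilde z,t,\mathcal B')$ be the Taylor polynomial in $t$, of degree $2p+1$, of $\mathcal F(\widetilde z,t,\mathcal B')$ about $\vartheta(\widetilde z)$. Define

$$
G(\widetilde z,y,\mathcal B')=\exp\{-\tfrac12\partial_y^{\mathrm T}\Sigma(\mathcal B')\partial_y\}P(\widetilde z,y,\mathcal B'),\qquad
\Lambda(\mathcal B')=E\,G(\widetilde Z,\widetilde Y,\mathcal B').
$$

The exponential series terminates on polynomials. Restrict $\mathcal B'$ to the compact convex set $\mathbb B$ on which the eigenvalues of $\Sigma(\mathcal B')$ lie in $[1/(2M),2M]$. Then $G$ has uniformly bounded variance.

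Let $\mathcal B$ be the true parameter. Put $\mathcal D=\exp\{\tfrac12\partial_t^{\mathrm T}\Sigma(\mathcal B-\mathcal B')\partial_t\}$ and $\mathcal H=(\mathcal H_v,\mathcal H_\tau)^{\mathrm T}$. Integrating out the Gaussian errors, and then differentiating in $\mathcal B'$, gives

$$
(\mathrm{A.17})\qquad \Lambda(\mathcal B')=E(\mathcal DP),\qquad \nabla\Lambda(\mathcal B')=E(\mathcal D\mathcal HP),
$$

with the polynomials evaluated at $\{\widetilde Z,\theta(\widetilde Z),\mathcal B'\}$. Write $e_\vartheta=E|\theta(\widetilde Z)-\vartheta(\widetilde Z)|^{2p}$. Then $|\Lambda(\mathcal B)-\kappa|\le Ce_\vartheta$ and $|\nabla\Lambda|\le C$.

Let $\mathcal N=\{x\in\mathbb R^2:x^{\mathrm T}\mathcal H\mathcal F\equiv0\}$. For a unit vector $x\in\mathcal N$, the polynomial $x^{\mathrm T}\mathcal HP$ contains only monomials of degrees $2p$ and $2p+1$ in $t-\vartheta(\widetilde z)$. Each second derivative in $\mathcal D$ carries a factor $O(|\mathcal B'-\mathcal B|)$. Thus $|x^{\mathrm T}\nabla\Lambda(\mathcal B')|\le C(e_\vartheta+|\mathcal B'-\mathcal B|^p)$. Integrating along the segment from $\mathcal B$ to $\mathcal B'$ gives

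$$
(\mathrm{A.18})\qquad |\Lambda(\mathcal B')-\kappa|\le C\{\operatorname{dist}(\mathcal B'-\mathcal B,\mathcal N)+|\mathcal B'-\mathcal B|^p+e_\vartheta\}.
$$

*Upper bound.* As in A.3, we may assume $s\le1+\gamma$. Use one half of the sample to construct $\vartheta$ and $\widehat{\mathcal B}$.

Let $\vartheta$ be the regressogram of $Y_{i1}$ on $Z_{i1}$, with about $n^{1/2}$ equal cubes, truncated to $[-M,M]$. Except with exponentially small probability, every cube has at least $cn^{1/2}$ observations. Hence $Ee_\vartheta\le C(n^{-p/2}+n^{-p\min(s,1)/d})$. This is $O(n^{-1})$ once $p\ge d/\min(s,1)$, which we now assume.

Lemma 2.1 applies to the Gaussian model, with a larger moment constant and with $\tau=\tau_2$. Call the estimators in (2.3) *tuned*, and those with $k=n$ *coarse*. All are bounded. The $p$th absolute moment of the error is therefore $O(n^{-1})$ for a coarse estimator, and at most of the order in (2.3) for a tuned one.

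- If $R=1$, use the tuned $\widehat v$ when $\mathcal H_v\mathcal F\not\equiv0$, and the coarse one otherwise. Choose $\widehat\tau$ in the same way according to $\mathcal H_\tau\mathcal F$.
- If $R\ge2$, the truncated within-child sample variance, divided by $R$, estimates $v-\tau$ with mean squared error $O(n^{-1})$. Combine it with the coarse $\widehat v$ when $(1,1)\in\mathcal N$. Otherwise combine it with whichever tuned estimator has the faster rate.

In each case,

$$
E\operatorname{dist}(\widehat{\mathcal B}-\mathcal B,\mathcal N)+E|\widehat{\mathcal B}-\mathcal B|^p\le C\{n^{-1/2}+\psi_n(\mathcal F)\}.
$$

Let $\widehat\kappa$ be the average of $G(\widetilde Z_i,\widetilde Y_i,\widehat{\mathcal B})$ over the other half of the sample. Set $\widehat\kappa=0$ if $\widehat{\mathcal B}\notin\mathbb B$, an event of probability at most $CE|\widehat{\mathcal B}-\mathcal B|^p$. The upper bound now follows from (A.18).

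*Lower bound.* Suppose that a continuous function $H(\widetilde z,t,\mathcal B)$ is not identically zero. Then it is nonzero at some $(\widetilde z^0,t^0,\mathcal B_*)$ with distinct $z_1^0,\dots,z_m^0$. Choose a smooth $\theta_*$ with $\theta_*(\widetilde z^0)=t^0$, and a smooth positive density $f_*$ sufficiently concentrated near $\widetilde z^0$. Then $E_*H\{\widetilde Z,\theta_*(\widetilde Z),\mathcal B_*\}\ne0$. For large $M$, this parameter satisfies all the constraints of the model strictly. We use this observation for finitely many $H$, and these determine $M_0$.

First take $H=\mathcal F-\kappa^0$, where $\kappa^0$ is the value of $\kappa$ at $\theta=0$, $f=1$, $\mathcal B=(1,0)$. This gives two parameters with different values of $\kappa$. The model is convex in $(\theta,f,\mathcal B)$, and the one-cluster Hellinger distance is Lipschitz along the segment between them. Cut the segment into $\lceil Cn^{1/2}\rceil$ equal pieces. Across one piece, $\kappa$ changes by at least $cn^{-1/2}$, and a two-point test gives $\mathcal R_n(\kappa)\ge cn^{-1/2}$.

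Next take

$$
(\iota,\delta_n)=
\begin{cases}
\big((1,0),a_n\big)\ \text{ or }\ \big((0,1),b_{n,2}\big),&R=1,\\
\big((1,1),\min(a_n,b_{n,2})\big),&R\ge2.
\end{cases}
$$

We must show that $\mathcal R_n(\kappa)\ge c\delta_n$ whenever $H=\iota^{\mathrm T}\mathcal H\mathcal F\not\equiv0$ and $n\delta_n^2\to\infty$. Choose $(\theta_*,f_*,\mathcal B_*)$ with $E_*H\ne0$. Apply Proposition A.1 with $r=2$ and $\Sigma_*=\Sigma(\mathcal B_*)$, so that $\mathcal B=\mathcal B_*\mp\Delta\iota$.

If $R\ge2$, the deviations $Y_{ijk}-Y_{ij}$ are independent of the averages and the covariates. Their law depends only on $v-\tau$, which is the same under both signs. The bound on total variation therefore holds for the full data.

Use (A.17) with $\vartheta=\theta_*$. By property 1, we can take $p$ so large that $e_\vartheta=O(n^{-1})$ on both supports. On the segment from $\mathcal B$ to $\mathcal B_*$, we have $\iota^{\mathrm T}\nabla\Lambda\to E_*H$ uniformly. Hence, uniformly on the supports,

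$$
\Lambda(\mathcal B_*)-\kappa=\pm\Delta\{E_*H+o(1)\}.
$$

Given any estimator $\widehat\kappa$, the sign of $n^{-1}\sum_iG(\widetilde Z_i,\widetilde Y_i,\mathcal B_*)-\widehat\kappa$ defines a test between the mixtures. By Markov's inequality, its error probabilities sum to at most $C(\sup E|\widehat\kappa-\kappa|+n^{-1/2})/\Delta$. By property 3, this sum is at least $1/2$. Since $n^{-1/2}=o(\Delta)$, it follows that $\mathcal R_n(\kappa)\ge c\delta_n$. $\square$
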